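# How Far Can an Aggregate of Gaussian SVM Classifiers Go? Exact Exponents and a Separation from Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Loustau (2008) builds two aggregates of SVM classifiers, one from a fixed Sobolev kernel and one from Gaussian kernels of many widths. The available upper bounds tend to favour the second. We prove that it can be polynomially slower, and we determine its worst-case exponent.

There are two main results. (1) On the classes defined by a Sobolev approximation condition, we find the exact exponent of weighted votes of Gaussian SVMs without offset trained on a common sample. The widths, smoothing parameters and nonnegative weights are arbitrary. In particular, there is one purely atomic distribution on $\mathbb R^d$ for which the Laplace aggregate converges faster than $n^{-1/3}$, while every such vote has excess risk at least $n^{-1/(d+1)}$, up to logarithms. (2) For a bounded density and a Bayes rule in a Besov space, we find the exact exponent of the best tuned single Gaussian SVM without offset, when the smoothing parameter is at least a fixed negative power of $n$. For every finite margin parameter, every fixed Sobolev kernel has a strictly better exponent.

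**Keywords:** classification, support vector machines, lower bounds, Gaussian kernels, aggregation of classifiers

## 1. Introduction

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample from a law $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X=[-3,3]^d$. Write $\eta(x)=\mathbb P(Y=1|X=x)$ and $f^*=\operatorname{sign}(2\eta-1)$, with $\operatorname{sign}(0)=1$. A function $f$ is judged by its excess risk
$$R(f,f^*)=\int|2\eta-1|\,\mathbb 1_{\{\operatorname{sign}f\ne f^*\}}\,dP_X .$$
Given a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ and a smoothing parameter $\alpha>0$, the SVM solves
$$\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n(1-Y_if(X_i))_++\alpha\|f\|_K^2 .\tag{1}$$
The SVM *with offset* adds an unpenalized constant to $f$. There is no offset unless we say so. We write $\hat f_{\sigma,\alpha}$ for the solution of (1) with the Gaussian kernel $K_\sigma(x,y)=\exp(-\sigma^2|x-y|^2)$.

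Loustau (2008) studies (1) for kernels whose RKHS is a Sobolev space, such as the Laplace kernel, and adapts to the unknown parameters by an exponentially weighted vote over $\alpha$. His competitor is the vote of Lecué (2007) over the classifiers $\hat f_{\sigma,\alpha}$, which rests on the rates of Steinwart and Scovel (2007). His Remark 9 contrasts those fast rates with the slow ones he obtains for Sobolev kernels, and his experiments find the two aggregates comparable. We ask how far his rates can be improved by passing to Gaussian kernels.

Later work supports the view that a tuned Gaussian kernel can replace a Sobolev kernel. It attains nearly optimal regression rates over Sobolev and Besov classes (Eberts and Steinwart, 2013). Classification rates were obtained by Steinwart and Christmann (2008, Chapter 8), Xiang and Zhou (2009) and Hamm and Steinwart (2021).

The negative results we know are of a different nature. Smale and Zhou (2003) and Belkin (2018) concern a fixed width. Bengio et al. (2005) bound the number of examples that Gaussian machines need for targets with many sign changes. Donhauser et al. (2021) treat growing dimension, and their bounds apply to the Laplace kernel as well. None of these separates a tuned Gaussian kernel from a Sobolev kernel in fixed dimension, or covers votes across widths.

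We prove such a separation, with matching exponents on the Gaussian side. The reason is that a Gaussian SVM works at essentially one spatial resolution, whatever the local mass of the data. If it resolves a small but heavy part of the Bayes rule, it also fits the label noise wherever the data are sparse. In our example all the coarse classifiers make a common error, and all the fine classifiers make another, so a vote cannot help.

Section 2 defines the classes and gives the results for a single SVM. Section 3 contains the lower bound for aggregates. Section 4 specializes it to the Laplace kernel, Section 5 concludes, and Section 6 gives the proofs.

## 2. Statistical Performances

Throughout, $P$ has margin parameter $q\in(0,\infty]$:
$$\mathbb P(|2\eta(X)-1|\le t)\le(2t)^q,\qquad 0<t<1/2.\tag{2}$$
For $q=\infty$ this means $|2\eta-1|\ge1/2$. We put
$$\kappa=\frac{q+2}{q+1},\qquad \Gamma(\beta)=\Big(\frac d\beta+\kappa\Big)^{-1},$$
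and read all expressions as limits when $q=\infty$.

### 2.1 Two Classes of Distributions

Fix $r>d$ and a kernel $K_r$ whose RKHS is the Sobolev space of order $r/2$ on $\mathbb R^d$, with an equivalent norm. The Laplace kernel has $r=d+1$. When $|f|\le1$, the excess hinge risk is $R_l(f,f^*)=\int|2\eta-1||f-f^*|\,dP_X$. Set
$$a(\alpha)=\inf\big\{R_l(f,f^*)+\alpha\|f\|_{K_r}^2:\ \|f\|_\infty\le1\big\}.$$
This is Loustau's approximation function, restricted to bounded approximants. The restriction makes the lower bounds stronger. Let $L$ be a sufficiently large constant.

- For $0<b<1$, the class $\mathcal A_{q,b}$ consists of the laws satisfying (2) and $a(\alpha)\le L\alpha^b$ for all $\alpha\le1$.
- For $0<s\le1/2$, the class $\mathcal Q_{q,s}$ consists of the laws satisfying (2) such that $P_X$ has a density bounded by 2 and $f^*$ agrees $P_X$-a.s. with some $F:\mathbb R^d\to\{-1,0,1\}$ that vanishes outside $\mathcal X$ and satisfies $\|F(\cdot+t)-F\|_{L^2}\le L|t|^s$ for all $t$.

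The second is Loustau's Besov class on a bounded domain. His proofs use the Besov condition only through the decay of the approximation function, which motivates the first.

### 2.2 Learning Rates

The two upper bounds follow from standard tools. They provide the benchmarks for our lower bounds.

**Proposition 1 (Sobolev kernels)** *Define $\gamma(b)$ by*
$$\frac1{\gamma(b)}=\frac d{rb}+\kappa-\frac d{r(q+1)} .$$
*The SVM with kernel $K_r$ and $\alpha\asymp n^{-\gamma(b)/b}$ has expected excess risk $O(n^{-\gamma(b)})$, uniformly on $\mathcal A_{q,b}$. The same holds on $\mathcal Q_{q,s}$ with $b=2s/r$.*

**Proposition 2 (Gaussian kernels)** *Let $\beta=(r-d)b/(1-b)$ for the class $\mathcal A_{q,b}$, and $\beta=2s$ for the class $\mathcal Q_{q,s}$. There are $\sigma_n,\alpha_n$ such that, for every $\tau>0$, $\mathbb ER(\hat f_{\sigma_n,\alpha_n},f^*)=O(n^{-\Gamma(\beta)+\tau})$ uniformly on the class.*

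### 2.3 A Lower Bound on the Besov Class

**Theorem 3** *Let $q\in(0,\infty]$, $0<s\le1/2$ and $s<d/2$. For all $A,\tau>0$ there are laws $P_n\in\mathcal Q_{q,s}$ such that, with probability tending to one,*
$$\inf_{\sigma>0,\ \alpha\ge n^{-A}}R(\hat f_{\sigma,\alpha},f^*)\ge n^{-\Gamma(2s)-\tau}.$$

The infimum is taken after the sample is drawn, so the theorem covers every data-driven choice in this range.

**Remark 4** (COMPARISON WITH LOUSTAU, 2008) On $\mathcal Q_{q,s}$, Loustau's Theorem 7 has exponent $\gamma(s/(r-s))$. For $d\ge2$ this is smaller than $\Gamma(2s)$. Thus a tuned Gaussian kernel does improve on his bound, and Theorem 3 says exactly how much. However,
$$\frac1{\gamma(2s/r)}=\frac1{\Gamma(2s)}-\frac d{r(q+1)} .$$
For $q<\infty$, his own SVM with the smoothing parameter of Proposition 1 is therefore polynomially faster in the worst case than the best Gaussian SVM of Theorem 3. This holds for every $r>d$.

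## 3. Aggregation

We call *Gaussian aggregate* any finite sum
$$\tilde f=\sum_k\pi_k\operatorname{sign}\hat f_{\sigma_k,\alpha_k},\qquad \pi_k\ge0,\quad\sum_k\pi_k=1,\quad\sigma_k,\alpha_k>0,\tag{3}$$
where the SVMs are trained on the same $n$ observations. The number of terms, the weights and the parameters may depend on the sample, on further data, and on $P$. The aggregate of Lecué (2007), used in Loustau (2008, Section 4.2), has this form with $n$ the size of its first subsample.

**Theorem 5** *Let $r>d$, $0<b<1$, $q\in(0,\infty]$ and $\beta=(r-d)b/(1-b)$. There are a constant $C$ and laws $P_n\in\mathcal A_{q,b}$ such that, with probability tending to one, every Gaussian aggregate satisfies*
$$R(\tilde f,f^*)\ge n^{-\Gamma(\beta)}(\log n)^{-C}.$$
*On the same event, the bound holds for every single Gaussian SVM with offset, for all $\sigma,\alpha>0$. If $q=\infty$, the law does not depend on $n$.*

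By Proposition 2 the exponent is exact, and a single SVM already attains it.

**Remark 6** (THE PRICE OF THE GAUSSIAN KERNEL) The two exponents satisfy
$$\frac1{\Gamma(\beta)}=\frac d{r-d}\cdot\frac{1-b}b+\kappa,\qquad\frac1{\gamma(b)}\le\frac dr\cdot\frac1b+\kappa .$$
In effect, Gaussian aggregates exploit only the $(r-d)/2$ derivatives left by the Sobolev embedding, out of $r/2$. They are polynomially slower whenever $b<d/r$, and the ratio of the exponents tends to $r/(r-d)$ as $b\to0$. This resembles the loss of linear estimators over Besov balls (Donoho and Johnstone, 1998), although the procedures (3) are not linear.

**Remark 7** (THE SOBOLEV AGGREGATE) Loustau's Sobolev aggregate attains $n^{-\gamma(b)}$ on $\mathcal A_{q,b}$ without modification. Indeed $1/2<\gamma(b)/b<r/d$, so for large $n$ his grid contains some $\alpha\asymp n^{-\gamma(b)/b}$. Lecué's oracle inequality (Loustau, 2008, Theorem 20) bounds the expected excess risk of the aggregate by a constant times that of the best grid element, plus $O(n^{-1/\kappa}\log^{11/4}n)$. The last term is negligible because $\gamma(b)<1/\kappa$. If $q=\infty$, apply the inequality with a large finite $q$.

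## 4. An Example with the Laplace Kernel

Take $r=d+1$, $b=1/2$ and $q=\infty$ in Theorem 5 and Remark 7.

**Corollary 8** *For every $d$ there is a purely atomic law, whose labels are the Bayes labels flipped with probability $1/4$, with the following properties. The Laplace aggregate has expected excess risk $O(n^{-(d+1)/(3d+1)})$. With probability tending to one, every Gaussian aggregate has excess risk at least $n^{-1/(d+1)}(\log n)^{-C}$.*

| $d$ | 2 | 5 | 13 | 21 | $\to\infty$ |
|---|---|---|---|---|---|
| Laplace aggregate, at least | 3/7 | 3/8 | 7/20 | 11/32 | 1/3 |
| Any Gaussian aggregate, at most | 1/3 | 1/6 | 1/14 | 1/22 | 0 |

Table 1: Exponents for the law of Corollary 8.

The Laplace kernel is a positive mixture of Gaussian kernels. On this law, mixing the widths before training therefore does better than any vote (3) among them afterwards, as soon as $d\ge2$.

Other Sobolev kernels give a large gap even in low dimension. With $d$ fixed, $b=1/2$, $q=\infty$ and $r\downarrow d$, the Sobolev exponent stays above $1/3$ while the Gaussian exponent tends to zero.

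## 5. Conclusion

Tuning the width of a Gaussian kernel, or voting over all widths, does not recover the performance of a fixed Sobolev kernel. We have computed the exponent that it does reach on both classes behind Loustau's analysis.

The two lower bounds have different scopes. Theorem 5 allows all parameters and all weights, but its law has atoms. Theorem 3 has a bounded density, but concerns one SVM with $\alpha\ge n^{-A}$. We have not determined the exponent of votes on $\mathcal Q_{q,s}$. Votes of SVMs trained on different subsamples are outside (3), and we do not claim that Proposition 1 is sharp.

## 6. Proofs

We write $\lambda=\log n$ and take $n$ large. The constants $c,C>0$ may change from line to line, and never depend on $n$, $\sigma$, $\alpha$ or the level $j$ introduced below. "With high probability" means with probability tending to one. The first basis vector is $e_1$.

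### 6.1 Proof of Propositions 1 and 2

We use the following consequence of Steinwart and Christmann (2008, Theorems 7.23 and 8.24) and of the domination of the excess risk by the excess hinge risk. Assume (2), and suppose that the $i$-th entropy number of the embedding $\mathcal H_K\to\ell_\infty(\mathcal X)$ is at most $(E/i)^{1/(2p)}$, with $E\ge1$ and $0<p<1$. Then, for every $f_0\in\mathcal H_K$ with $|f_0|\le1$,
$$\mathbb ER(\hat f,f^*)\le C_{p,q}\Big[R_l(f_0,f^*)+\alpha\|f_0\|_K^2+\Big(\frac E{n\alpha^p}\Big)^{\frac{q+1}{q+2-p}}+n^{-1/\kappa}\Big].\tag{4}$$
For $K_r$ one may take $p=d/r$ and $E=C$ (Edmunds and Triebel, 1996). For $K_\sigma$ with $\sigma\ge1$ one may take $p$ arbitrarily small and $E=C_p\sigma^d$ (Steinwart and Christmann, 2008, Theorem 6.27).

**Proof (of Proposition 1)** On $\mathcal A_{q,b}$ the claim follows by substitution in (4).

Let $P\in\mathcal Q_{q,s}$. Since $F$ has integer values,
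$$\|F(\cdot+t)-F\|_{L^1}\le\|F(\cdot+t)-F\|_{L^2}^2\le L^2|t|^{2s}.$$
Let $F_h$ be the convolution of $F$ with the probability density proportional to $e^{-2|x|^2/h^2}$, for $h\le1$. Then $|F_h|\le1$ and $R_l(F_h,f^*)\le Ch^{2s}$. The Besov condition gives $\int_{|\omega|\ge\Omega}|\widehat F|^2\le C\Omega^{-2s}$, and summing over dyadic shells yields $\|F_h\|_{K_r}^2\le Ch^{2s-r}$. Taking $h=\alpha^{1/r}$, we get $a(\alpha)\le C\alpha^{2s/r}$. ■

**Proof (of Proposition 2)** Let $\epsilon=n^{-\Gamma(\beta)}$. For any $F\in L^2$, the Fourier expression of the Gaussian norm (Loustau, 2008, Remark 3) gives $\|F_{1/\sigma}\|_{K_\sigma}^2\le C\sigma^d\|F\|_{L^2}^2$. On $\mathcal Q_{q,s}$ we take $\sigma=\epsilon^{-1/\beta}$ and $f_0=F_{1/\sigma}$.

On $\mathcal A_{q,b}$ there is $f$ with $|f|\le1$, $R_l(f,f^*)\le2L\epsilon$ and $\|f\|_{K_r}^2\le2L\epsilon^{-(1-b)/b}$. Splitting $f$ smoothly at a frequency $\Omega\geq 1$ gives
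$$|f(x)-f(y)|\le C\Omega|x-y|+C\|f\|_{K_r}\Omega^{-(r-d)/2}.$$
Hence the sets $\mathcal X\cap\{\pm f\ge1/2\}$ are at distance at least $3h$, with $h=c\epsilon^{1/\beta}$. Let $F=\pm1$ on their $h$-neighbourhoods and $F=0$ elsewhere. Take $\sigma=\lambda/h$ and $f_0=F_{1/\sigma}$. Then $f_0$ is within $1/n$ of $\pm1$ on the two sets, so $R_l(f_0,f^*)\le4R_l(f,f^*)+1/n$.

In both cases $R_l(f_0,f^*)\le C\epsilon$ and $\sigma^d/n\le C\lambda^d\epsilon^\kappa$. Apply (4) with $\alpha=1/n$ and $p$ small. ■

### 6.2 The Resolution of a Gaussian RKHS

From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the RKHS $\mathcal H_\sigma$ of $K_\sigma$ on $\mathbb R^d$. Write an SVM solution as $\hat f=f+t_0$ with $f\in\mathcal H_\sigma$, where $t_0=0$ if there is no offset. The optimality conditions are
$$2\alpha nf=\sum_ia_iY_iK_\sigma(X_i,\cdot),\qquad a_i\in[0,1],\tag{5}$$
with $a_i=1$ if $Y_i\hat f(X_i)<1$ and $a_i=0$ if $Y_i\hat f(X_i)>1$. With an offset we also have $\sum_ia_iY_i=0$. Comparison with the zero function shows that $\alpha\|f\|^2\le1$ and that the total hinge loss is at most $n$.

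For $g\in\mathcal H_\sigma$ and a unit vector $e$, the reproducing property gives
$$\|\partial_e^kg\|_\infty\le\|g\|\sigma^k\sqrt{(2k)!/k!}\le\|g\|(2k\sigma^2)^{k/2}.\tag{6}$$

Put $\psi(M)=M\log(1+M/\sigma^2)$. The next two lemmas show that $\psi$ governs both the cost of a peak and the error of interpolation. This is what lets us treat all pairs $(\sigma,\alpha)$ at once.

Call $u\in\mathcal H_\sigma$ a *peak of level $j$ at $z$* if $u(z)=1$ and, for $x\in\mathcal X$,
$$-n^{-4}\le u(x)\le1+n^{-4},\qquad |u(x)|\le n^{-4}\ \text{ when }|x-z|\ge2^{-j-1}.$$

**Lemma 9** *There is $C_1=C_1(d)$ such that, for all $\sigma>0$, $j\ge1$ and $z\in\mathcal X$, some peak of level $j$ at $z$ satisfies $\log\|u\|\le C_1\psi(2^j\lambda)$.*

**Proof** Let $M=2^j\lambda$, $\operatorname{sinc}t=(\sin t)/t$ and
$$Q(x)=\prod_{l=1}^d\operatorname{sinc}\big(3\sqrt d\,2^{j+1}x_l\big)^{2\lceil3\lambda\rceil}.$$
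Then $0\le Q\le1=Q(0)$, and $Q(x)\le n^{-6}$ for $|x|\ge2^{-j-1}$. Moreover $Q(x)=\mathbb E\cos(\xi\cdot x)$ for a random vector with $|\xi|\le CM$. If $k=\lceil C'M\rceil$ with $C'$ large, the Taylor polynomial $Q_k$ of degree $k$ is within $n^{-6}$ of $Q$ for $|x|\le\operatorname{diam}\mathcal X$. So $u(x)=K_\sigma(x,z)Q_k(x-z)$ is a peak.

The functions $((2\sigma^2)^{|\nu|}/\nu!)^{1/2}x^\nu e^{-\sigma^2|x|^2}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathcal H_\sigma$ (Steinwart et al., 2006). Hence the functions $e^{-\sigma^2|x|^2}(\xi\cdot x)^i/i!$ are orthogonal, with squared norms $(|\xi|^2/2\sigma^2)^i/i!$. With $y=CM^2/\sigma^2$, convexity and translation invariance give
$$\|u\|^2\le\sum_{i\le k}\frac{y^i}{i!}\le(1+y/k)^{2k}.$$
The last step uses $\binom{2k}ik^{-i}\ge1/i!$ for $i\le k$. Taking logarithms proves the lemma. ■

**Lemma 10** *Let $M\ge\max(64,8\sigma)$ be an integer and $0<t\le1/2$. If $F=f+t_0$ with $f\in\mathcal H_\sigma$, $t_0\in\mathbb R$ and $F(0)\ge1$, then*
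$$F(te_1/M)\ge\frac12-2t\sum_{0<|i|\le M}\frac{|F(ie_1/M)|}{|i|}-\|f\|e^{-\psi(M)/32}.$$

**Proof** Put $y=M/\sigma^2$ and $k_*=My/(8(1+y))$, so that $k_*\ge4$. Choose an odd integer $k=2m+1$ in $[k_*/2,k_*]$, and interpolate $v\mapsto F(ve_1/M)$ at $-m,\dots,m$.

The Lagrange weight of the node $0$ at $t$ is $\prod_{i=1}^m(1-t^2/i^2)\ge1/2$. Since $|\prod_{|i|\le m}(t-i)|\le t\,m!^2$ and $(m+i)!(m-i)!\ge m!^2$, the weight of a node $i\ne0$ is at most $2t/|i|$ in absolute value. By (6), the remainder is at most
$$\|f\|(2k\sigma^2/M^2)^{k/2}\le\|f\|\big(4(1+y)\big)^{-k_*/4}.$$
Finally $\frac y{1+y}\log(4(1+y))\ge\log(1+y)$, because $y\log4\ge\log(1+y)$. ■

### 6.3 Proof of Theorem 5

**Step 1: the law.** Put $\theta=\beta+2b/(1-b)$ and, for $j\ge1$,
$$\Lambda_j=j^22^{j(r-d)},\qquad\epsilon_j=c_*\Lambda_j^{-b/(1-b)},\qquad v_j=\epsilon_jj^{-\theta-6},$$
where $c_*$ is a small constant. Thus $\epsilon_j$ equals $2^{-\beta j}$ up to a constant and a power of $j$, and $\sum_{i>j}\epsilon_i\le C\epsilon_j$.

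For $j\ge10$ let
$$D_j=\Big[2+\frac1{2j+1},\,2+\frac1{2j}\Big]\times[2,3]^{d-1},\qquad B_j=2^{-j}\mathbb Z^d\cap(D_j\cup-D_j).$$
The set $B_j$ has $N_j\asymp2^{jd}j^{-2}$ points. Let $J$ be the least $j\ge10$ with $nv_j^\kappa\le N_j$, and put $\mu=v_J^{q/(q+1)}$ and $\delta=\frac12v_J^{1/(q+1)}$. Then
$$J\asymp\lambda,\qquad n\mu\delta^2\asymp N_J,\qquad2\mu\delta=v_J\ge n^{-\Gamma(\beta)}\lambda^{-C}.\tag{7}$$

The marginal $P_X$ is the sum of the following masses:

- $\epsilon_j/(j|i|)$ at the point $i2^{-j}e_1$, for each $j\ge10$ and $0<|i|\le2^j$;
- $v_j$ spread uniformly over $B_j$ for $j\ne J$, and $\mu$ spread uniformly over $B_J$;
- the remaining mass at the origin. It is at least $0.9$ when $c_*$ is small and $n$ is large.

Every point of $B_J$ is at distance at least $2^{-J}$ from all other atoms.

Let $f^*=-1$ on $[-3,-2]^d$ and at the points $2^{-j}e_1$, $j\ge10$. Let $f^*=1$ elsewhere. Set $2\eta-1=\delta f^*$ on $B_J$ and $2\eta-1=f^*/2$ elsewhere. Condition (2) holds because $\mu=(2\delta)^q$. If $q=\infty$, then $\mu=v_J$ and $\delta=1/2$, so the law does not depend on $n$.

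To bound $a(\alpha)$, fix a smooth compactly supported $\chi$ with $|\chi|\le1$, equal to $1$ on $[-1,3]^d$ and to $-1$ on $[-3,-2]^d$. Fix a smooth $\phi$ with $0\le\phi\le1=\phi(0)$, supported in the ball of radius $1/2$. The function
$$f_j(x)=\chi(x)-2\sum_{10\le i\le j}\phi\big(2^j(x-2^{-i}e_1)\big)$$
is bounded by 1 and satisfies $\|f_j\|_{K_r}^2\le C\Lambda_j$. It equals $f^*$ at every atom in $2^{-j}\mathbb Z^d$, so $R_l(f_j,f^*)\le C\epsilon_j$. Choosing $\Lambda_j\asymp\alpha^{b-1}$ gives $a(\alpha)\le C\alpha^b$. The law therefore belongs to $\mathcal A_{q,b}$.

**Step 2: the sample.** Call *sites* the distinct observed inputs. At a site $z$, let $n_z^\pm$ count the two labels, and put $S_z=n_z^+-n_z^-$ and $m_z=\min(n_z^+,n_z^-)$. The site is *misleading* if $f^*(z)S_z\le-1$. Let $C_2=32(C_1+128)$. We claim that the following hold with high probability.

- **(E1)** $S_0\ge n/3$, and at most $n/5$ observations lie away from the origin.
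- **(E2)** Each of $D_J$ and $-D_J$ contains at least $cN_J$ misleading sites.
- **(E3)** $\sum_{z\notin2^{-j}\mathbb Z^d}|S_z|\le Cn\epsilon_j$ for $1\le j\le J$.
- **(E4)** If $k\ge10$, $2^k\le2C_2\lambda2^J$ and $0<|i|\le2^k$, then $z=i2^{-k}e_1$ is a site with $m_z\ge n\epsilon_k/(8k|i|)$.

Property (E1) is the law of large numbers.

For (E2), each atom of $B_J$ has expected count of order $\delta^{-2}$ by (7), so it is occupied with probability at least $c$. The occupancy indicators are negatively correlated, so with high probability a fixed proportion of each half is occupied. The total count in $B_J$ is at most $2n\mu$ with high probability. Hence each half has at least $cN_J$ sites with a count $m$ between $1$ and $C\delta^{-2}$.

Given the inputs, these sites are misleading independently. Under fair labels the probability would be at least $1/4$. By Cauchy–Schwarz applied to the likelihood ratio, the true probability is at least $(1-\delta^2)^m/16\ge c$. This gives (E2).

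For (E3), the number of observations outside $2^{-j}\mathbb Z^d\cup B_J$ has mean at most $Cn\epsilon_j$. Since $n\epsilon_j\ge cN_J$, Chernoff's bound controls these numbers for all $j\le J$. Moreover,
$$\mathbb E\sum_{z\in B_J}|S_z|\le n\mu\delta+\sqrt{n\mu N_J}\le Cnv_J=o(n\epsilon_J),$$
and Markov's inequality completes the argument.

For (E4), each label count has mean at least
$$\frac{n\epsilon_k}{4k|i|}\ge cn\epsilon_J2^{-J}\lambda^{-\theta-2}\ge cN_J2^{-J}\lambda^4\ge c\lambda^2 .$$
Apply Chernoff's bound and a union bound over polynomially many points.

The rest of the proof is deterministic on this event.

**Step 3: fine and coarse parameters.** Put $w_z=\sum_{i:X_i=z}a_iY_i$, so that $\sum_z|w_z|\le n$. Let a bar denote clipping to $[-1,1]$. From (5),
$$\hat f(z)>-1\Rightarrow w_z\le S_z,\qquad\hat f(z)<1\Rightarrow w_z\ge S_z,\tag{8}$$
$$w_z\big(\hat f(z)-\overline{\hat f(z)}\big)\le-m_z\big(|\hat f(z)|-1\big)_+ .\tag{9}$$

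Say that $(\sigma,\alpha)$ *resolves* the level $j\ge1$ if
$$\text{(a)}\quad\sigma\ge4\cdot2^j\sqrt\lambda\qquad\text{or}\qquad\text{(b)}\quad\sqrt\alpha\,e^{C_1\psi(2^j\lambda)}\le n^{-3}.$$
In case (a), $u_z=K_\sigma(z,\cdot)$ is a peak of level $j$. In case (b), Lemma 9 provides peaks $u_z$ with $\sqrt\alpha\|u_z\|\le n^{-3}$. Call the pair *fine* if it resolves $J$, and *coarse* otherwise.

**Step 4: fine classifiers follow the noise.** Let $z\in D_J$ be misleading, and suppose that $\hat f(z)>-1$. By (5), (8) and the isolation of $z$,
$$2\alpha n\langle f,u_z\rangle=\sum_xw_xu_z(x)\le-1+n^{-3}.$$
In case (b) this is impossible, since the left side is at most $2n^{-2}$ in absolute value. In case (a) it says that $f(z)<0$.

So if $t_0\le0$, all misleading sites of $D_J$ are misclassified. This covers every fine SVM without offset. If $t_0>0$, the symmetric argument applies to $-D_J$.

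**Step 5: coarse classifiers have a small overshoot.** Let $(\sigma,\alpha)$ be coarse, and let $j\le J$ be its least unresolved level. We show that
$$\sum_zm_z\big(|\hat f(z)|-1\big)_+\le Cn\epsilon_j.\tag{10}$$
For $j=1$ this holds because the total loss is at most $n$.

For $j\ge2$, let $Z$ be the set of sites in $2^{-(j-1)}\mathbb Z^d$. Using the peaks of the resolved level $j-1$, define
$$g=\sum_{z\in Z}\big(\overline{\hat f(z)}-\overline{t_0}\big)u_z .$$
The coefficient of $u_z$ is at most $\min(2,|f(z)|)$ in absolute value. In case (b), $2\alpha n|\langle f,g\rangle|\le4/n$. In case (a), the Gram matrix of the $u_z$ has norm at most $1+n^{-3}$, so
$$\langle f,g\rangle\le\sum_{z\in Z}f(z)^2\le(1+n^{-3})\|f\|^2.$$
In both cases,
$$\sum_zw_z\big(\hat f(z)-\overline{t_0}-g(z)\big)=2\alpha n\langle f,f-g\rangle\ge-1.$$
The equality uses that $t_0=0$ or $\sum_zw_z=0$.

The open balls of radius $2^{-j}$ around the points of $Z$ are disjoint. Hence, on $\mathcal X$, the function $\overline{t_0}+g$ is within $2n^{-3}$ of a function $G$ with $|G|\le1$ and $G(z)=\overline{\hat f(z)}$ on $Z$. It follows that $\sum_zw_z(\hat f(z)-G(z))\ge-2$.

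By (8), $w_z(\overline{\hat f(z)}-G(z))\le2|S_z|$ at every site, and the left side vanishes on $Z$. Together with (9), this bounds the left side of (10) by $2+2\sum_{z\notin Z}|S_z|$. Now (E3) gives (10).

**Step 6: coarse classifiers all miss one atom.** Let
$$J^*=J+\lceil(\theta+3)\log_2\lambda\rceil,\qquad x^*=2^{-J^*}e_1 .$$
We have $f^*(x^*)=-1$, and we show that $\hat f(x^*)>0$ for every coarse pair.

Suppose first that $\hat f(0)<1$. By (8) and (E1), $w_0\ge n/3$ and $\sum_{z\ne0}|w_z|\le n/5$. With an offset this contradicts $\sum_zw_z=0$. Without offset, $\sigma|x^*|\le4\lambda^{-2}$ gives
$$2\alpha n\hat f(x^*)\ge\frac n3e^{-\sigma^2|x^*|^2}-\frac n5>0.$$

Suppose now that $\hat f(0)\ge1$. Keep $j$ as in Step 5 and put $\psi_0=\psi(2^j\lambda)$. Since (a) fails, $\psi_0\ge\lambda/32$. Since (b) fails,
$$\|f\|\le\alpha^{-1/2}\le n^3e^{C_1\psi_0}\le e^{(C_1+96)\psi_0}.$$
Choose $M=2^k$ with $C_22^j\lambda\le M<2C_22^j\lambda$. As $\psi(M)/M$ increases with $M$, we have $\psi(M)\ge C_2\psi_0$. Therefore $\|f\|e^{-\psi(M)/32}\le e^{-32\psi_0}\le1/n$. By (10) and (E4),
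$$\sum_{0<|i|\le M}\frac{|\hat f(ie_1/M)|}{|i|}\le Ck+Ck\frac{\epsilon_j}{\epsilon_k}\le C\lambda^{\theta+1}.$$
Lemma 10 with $t=M2^{-J^*}\le2C_2\lambda^{-\theta-2}$ now gives $\hat f(x^*)\ge1/2-C/\lambda-1/n>0$.

**Step 7: the vote.** If the coarse pairs carry weight at least $1/2$ in (3), then $\tilde f(x^*)\ge0$ by Step 6. The excess risk is then at least $\epsilon_{J^*}/(2J^*)$. Otherwise, Step 4 shows that $\tilde f<0$ at all misleading sites of $D_J$, and by (E2) the excess risk is at least $c\mu\delta$. A single SVM with offset obeys one of the same two bounds, by Steps 4 and 6. By (7), both bounds are at least $n^{-\Gamma(\beta)}\lambda^{-C}$. ■

### 6.4 Proof of Theorem 3

**The law.** Put $\beta=2s$, $\epsilon=n^{-\Gamma(\beta)}$ and
$$\mu=\epsilon^{q/(q+1)},\qquad\delta=\tfrac12\epsilon^{1/(q+1)},\qquad\sigma_1=\epsilon^{-1/\beta},\qquad\sigma_2=(n\mu)^{1/d}\lambda^{-8}.$$
Then $4n\mu\delta^2=\sigma_1^d$. Let $\nu=n^{-(d+1)\tau}$, where $\tau$ is small enough that $\mu\le\nu$ and $n\nu\sigma_1^{-d}\ge\lambda^2$. We prove the lower bound $cn^{-(d+3)\tau}\epsilon$, which suffices since $\tau$ is arbitrarily small.

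The law lives on three unit cubes.

- On $U_1=[0,1]^d$ the density is $\mu$, and $2\eta-1=\delta$.
- On $U_2=[2,3]^d$ the density is $\mu'=\mu\lambda^{-9d}$, and $2\eta-1=1/2$.
- On $U_0=[-3,-2]^d$ the labels are deterministic, as follows.

Fix an integer $k>A/\tau$. Tile $U_0$ by cubes of side $(k+1)h$, with $h\asymp n^{-2\tau}/\sigma_1$, and select $N=\lfloor c_kh^{\beta-d}\rfloor$ of them. Cut each selected cube perpendicularly to $e_1$ into $k+1$ slabs of width $h$, labelled $+,-,+,\dots$ in turn. The rest of $U_0$ is positive. The negative slabs have density $\nu$. The positive part has the constant density that makes the total mass one, and this density tends to 1.

Condition (2) holds. Let $F$ equal $-1$ on the negative slabs, $1$ on the rest of $\mathcal X$, and $0$ outside. For $c_k$ small,
$$\|F(\cdot+t)-F\|_{L^2}^2\le C\min(|t|,1)+C_kNh^{d-1}\min(|t|,h)\le L^2|t|^\beta .$$
So the law belongs to $\mathcal Q_{q,s}$. We treat three ranges of $\sigma$, of which the second may be empty. In all of them $\|\hat f\|\le n^{A/2}$.

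**Range 1: $\sigma\le\sigma_1$.** Put $\bar\sigma=\max(\sigma,1)$ and $\rho=n^{-\tau}/\bar\sigma$, so that $\rho/h\to\infty$. By Chernoff's bound on dyadic cubes, the following holds with high probability for all $\sigma\le\sigma_1$ and $x\in U_0$. The ball $B(x,\rho)$ contains at least $cn\rho^d$ positive observations, and
$$\sum_{i:Y_i=-1}K_\sigma(x,X_i)\le Cn\nu\bar\sigma^{-d}=Cn^{1-\tau}\rho^d.\tag{11}$$

Suppose that the misclassified part of a selected cube has volume less than $h^d$. Averaging over translates, we find a grid $z+h\{0,\dots,k\}^d$ in that cube whose points are all correctly classified. The signs alternate along each row parallel to $e_1$. So each value $|\hat f|$ on a row is at most the absolute $k$-th difference of that row, which by (6) is at most $C(\sigma h)^k\|\hat f\|$.

Let $T$ be the Taylor polynomial of $\hat f$ of degree $k-1$ at $z$. Then $|\hat f(x)-T(x)|\le C(\sigma|x-z|)^k\|\hat f\|$, so $|T|\le C(\sigma h)^k\|\hat f\|$ on the grid. Tensor Lagrange interpolation of $T$ gives
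$$\sup_{B(z,\rho)}|\hat f|\le C(\sigma\rho)^k\|\hat f\|\le Cn^{-\tau k+A/2}<1.$$
Thus $a_i=1$ for all observations in this ball. By (5) and (11), $\hat f(z+he_1)>0$. This is a contradiction, since $z+he_1$ lies in a negative slab.

Each selected cube therefore has misclassified volume at least $h^d$. Since $\beta<d$, we have $N\asymp h^{\beta-d}$, and the excess risk is at least $\nu Nh^d\ge cn^{-(d+3)\tau}\epsilon$.

**Range 2: $\sigma_1\le\sigma\le\sigma_2$.** Tile $U_1$ by dyadic cells of side $\rho\in[\lambda/\sigma,2\lambda/\sigma)$. Tile each cell by dyadic subcells of side $\asymp\rho\lambda^{-7}$. The expected count of each label in a subcell is at least $c\lambda^2$. With high probability all these counts are within a factor 2 of their means, for all $\rho$ at once.

For $x\in U_1$, let $V_\sigma(x)$ be the sum of $Y_iK_\sigma(x,X_i)$ over the observations in the cell of $x$ and the adjacent cells. Put $m=n\mu\sigma^{-d}$, so that $\lambda^{8d}\le m\le\delta^{-2}$. Condition on inputs whose subcell counts are within a factor 2 of their means. Then $V_\sigma(x)$ has mean at most $C\delta m\le C\sqrt m$ and variance at least $cm$. By the Berry–Esseen theorem, $V_\sigma(x)\le-2$ with probability at least $c$.

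The labels of one cell affect the volume of $\{V_\sigma\le-2\}$ by at most $(3\rho)^d$. By McDiarmid's inequality this volume is at least $c/2$, except with probability $\exp(-c'\rho^{-d})$. For fixed $\rho$, the sum $V_\sigma(x)$ is $n$-Lipschitz in $\sigma$. A union bound over $\rho$ and over a $1/n$-net of values of $\sigma$ shows that, with high probability, $\{V_\sigma\le-1\}$ has volume at least $c/2$ throughout the range.

If $V_\sigma(x)\le-1$ and $\hat f>-1$ on the cell of $x$ and its neighbours, then (5) gives
$$2\alpha n\hat f(x)\le V_\sigma(x)+ne^{-\lambda^2}<0.$$
So either $\hat f<0$ on a fixed proportion of $U_1$, or a fixed proportion of the cells contain a point where $\hat f\le-1$.

Consider the second case. Let $f_0$ minimize (1) after the terms with $X_i\notin U_0$ are deleted. On $U_1\cup U_2$ we have $|f_0|\le e^{-\sigma^2}/(2\alpha)\le1$. Comparing the two minimization problems shows that the total loss of $\hat f$ on $U_1\cup U_2$ is at most that of $f_0$, hence at most $Cn\mu$ with high probability. So a fixed proportion of the cells both contain a point where $\hat f\le-1$ and have total loss at most $Cn\mu\rho^d$.

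On such a cell, (6) shows that $\hat f$ is within $1/10$ of a Taylor polynomial $T$ of degree $\lceil\lambda^3\rceil$. Let $H\ge9/10$ be the maximum of $|T|$ on the cell. Markov's inequality for polynomials gives $|\nabla T|\le C\lambda^6H/\rho$. On some subcell, therefore, $\hat f$ has constant sign and modulus at least $H/3$. The observations of the opposite label in that subcell contribute a loss of at least $cHn\mu\rho^d\lambda^{-7d}$. Hence $H\le C\lambda^{7d}$.

The gradient bound now shows that, in the cell, $\hat f<0$ within distance $c\rho\lambda^{-7d-6}$ of the point where $\hat f\le-1$. In both cases the excess risk is at least $\mu\delta\lambda^{-C}=\epsilon\lambda^{-C}/2$.

**Range 3: $\sigma\ge\sigma_2$.** Tile $U_2$ by cells of side $\rho\asymp\lambda/\sigma_2$, each with expected count of order one. Consider the cells that contain exactly one observation, with label $-1$ and within $\rho/8$ of the centre. Their number has mean of order $n\mu'$ and, by the Efron–Stein inequality, variance $O(n\mu')$. With high probability they form a fixed proportion of all cells.

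For the observation $X_i$ of such a cell, either $a_i=1$ or $\hat f(X_i)\le-1$. By (5),
$$a_i\ge\min\big(1,\ 2\alpha n-ne^{-c\lambda^2}\big)\ge n^{-A}.$$
If $x$ is within $\rho/8$ of the centre, then $|x-X_i|\le\rho/4$, while all other observations are at distance at least $3\rho/8$ from $x$. Hence
$$2\alpha n\hat f(x)\le K_\sigma(x,X_i)\big(-n^{-A}+ne^{-c\lambda^2}\big)<0.$$
The excess risk is at least $c\mu'\ge c\epsilon\lambda^{-9d}$. The three ranges cover all $\sigma>0$. ■
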